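# The Rank of Normalized Flat Minima: A Square-Root Law for Compressing Networks Using Node-Wise Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normalized sharpness measures flatness through a Gaussian posterior with one noise scale for each row and column of a weight matrix. The scales were originally tied in this way to reduce the cost of choosing a prior. We ask what the resulting quantity says about the network itself, and show that it controls the rank to which a layer can be compressed. A layer whose posterior has divergence $\mathrm{KL}$ from its prior can be simulated at rank $5\sqrt{\mathrm{KL}}$ plus a logarithmic term. This holds for all layers of a fully connected network at once, for any widths, activations and data, without a second-order approximation. Singular value truncation gives rank of order $\mathrm{KL}$, and that order is unavoidable for parameter-wise posteriors. To second order we also determine the best constant: a layer with normalized sharpness $\mathrm{NS}$ can be reduced to rank $k$ at a cost of $(1+o(1))(\mathrm{NS}/2k)^2$, for every positive semidefinite Hessian.

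## 1. Introduction

Flat minima have long been viewed as networks that can be described cheaply (Hinton & van Camp, 1993; Hochreiter & Schmidhuber, 1997). Turning this view into a theorem requires a measure of flatness that does not change when parameters are rescaled (Dinh et al., 2017).

Tsuzuku et al. (2020) derived two such measures from PAC-Bayesian analysis. The parameter-wise measure gives every weight its own noise scale. The node-wise measure, called normalized sharpness, requires each scale to be the product of a row scale and a column scale. Their reason for this restriction is that fewer scales have to be specified.

The restriction has a second property: row and column scalings preserve rank. This suggests a question. *To what rank can a layer with small normalized sharpness be compressed?* The measure uses only squared weights and diagonal Hessian entries, so it is not obvious that it can say anything about rank. We answer the question with three results.

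- A nonlinear network under node-wise posterior noise can be simulated by one whose $l$-th layer has rank $5\sqrt{\mathrm{KL}_l}$ plus a logarithmic term. For every individual layer, we find the rank needed for simulation up to constants.
- Under the second-order approximation, we find the optimal rank of every layer up to a factor $1+o(1)$. This gives the sharp trade-off between rank and normalized sharpness.
- Neither result holds for parameter-wise normalization. Tying the scales therefore changes what flatness implies about a network.

After reviewing the definitions (Sec. 3), we treat the second-order problem (Sec. 4) and then remove the approximation (Sec. 5). We next show that the assumptions are needed (Sec. 6) and compare with existing bounds (Sec. 7). All proofs are in Appendix A.

**Remark:** The nonlinear result compares the compressed network with the posterior at noise levels in an arbitrarily narrow window. Sec. 6 shows that a single level does not suffice. Our constants are sharp only in the second-order setting, and we report no experiments.

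## 2. Related work

Compression has mostly been used to derive generalization bounds (Arora et al., 2018; Zhou et al., 2019). In the other direction, a posterior sample can be encoded in about $\mathrm{KL}$ nats (Havasi et al., 2019), but the decoded matrices have full rank. Arora et al. (2018) proposed making the compression error resemble noise that the network tolerates, and we follow this idea. Their randomized scheme gives no rank bound, and its analysis assumes approximate linearity between layers. Lin et al. (2018) analyzed low-rank sketches of layers for inputs on a low-dimensional subspace or manifold.

Curvature-weighted low-rank approximation has been studied for diagonal curvature (Hsu et al., 2022; Woodruff & Yasuda, 2024) and Kronecker-factored curvature (Chekalina et al., 2025). We allow any positive semidefinite Hessian.

Unbiased low-rank approximations with minimal Frobenius error were found by Benzing et al. (2019) and simplified by Barnes et al. (2025). Liu (2026) related the rank of an unbiased approximation $X$ to $\mathbb E[X^\top X]$. These criteria sum the error over output directions, whereas we need to control each direction.

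Several of our tools are borrowed. Random signs with hashing come from CountSketch (Charikar et al., 2002), and Ollivier et al. (2015) used random signs for unbiased rank reduction. Keeping the leading singular directions and sketching the rest is the source of the quadratic gain in Hutch++ (Meyer et al., 2021). Our second-order lower bound is a weighted form of the argument of Welch (1974). To our knowledge, the square-root law, the sharp rank formula and the sketch in Lemma 5.1 have not appeared in the literature.

## 3. Normalized sharpness and node-wise posteriors

### 3.1. Definitions

Consider a network with weight matrices $W^{(1)},\dots,W^{(d)}$. We omit the layer index when possible. Choose positive diagonal matrices $A,B$, called the *scales*, and write $W=AVB$. Let $G$ have independent standard Gaussian entries.

The node-wise posterior $\mathbb Q$ is the law of $A(V+G)B$, independently across layers. The prior with the same scales is the law of $AGB$. Their divergence in one layer is

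$$\mathrm{KL}=\tfrac12\|V\|_{\mathrm F}^2 .$$

The cost of specifying the scales plays no role here. For $t\in[0,1]^d$, let $\mathbb Q_t$ be the posterior with $G^{(l)}$ replaced by $t_lG^{(l)}$. We write $\mathcal L(\mathbb Q_t)$ for its expected loss.

Let $\mathcal H[\cdot]$ be the Hessian of the loss with respect to $W$, viewed as a quadratic form, and suppose its diagonal entries $H_{ij}$ are nonnegative. To second order, the noise in this layer raises the loss by

$$\mathrm{Curv}=\tfrac12\sum_{i,j}H_{ij}A_{ii}^2B_{jj}^2 .$$

The normalized sharpness of the layer is

$$\mathrm{NS}=\inf_{A,B}\,(\mathrm{Curv}+\mathrm{KL})=\inf_{A,B}2\sqrt{\mathrm{Curv}\cdot\mathrm{KL}}. \tag{1}$$

Multiplying $A$ by a scalar preserves $\mathrm{Curv}\cdot\mathrm{KL}$. For $W\ne0$, we can therefore prescribe any $\mathrm{KL}>0$ and make $\mathrm{Curv}$ arbitrarily close to $\mathrm{NS}^2/(4\,\mathrm{KL})$. The parameter-wise measure is $\mathrm{NS}_1=\sum_{i,j}|W_{ij}|\sqrt{H_{ij}}$.

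Definition (1) is half of the layer term in Eq. (215) of Tsuzuku et al. (2020), and it is the form that enters their PAC-Bayesian proof. Minimizing out one scale vector gives a sum of square roots. The closed form in their Eq. (35) has the square root of a sum instead, and can be smaller. We use (1) throughout.

### 3.2. An effective rank

For a matrix $V$ with nonzero singular values $\sigma_1\ge\sigma_2\ge\cdots$, define

$$\kappa(V)=\min_{\tau\ge0}\Big\{2\tau^2+\sum_i(1-\tau/\sigma_i)_+^2\Big\}. \tag{2}$$

From now on, $\tau$ denotes the minimizer and $p_i=(1-\tau/\sigma_i)_+$.

**Proposition 3.1.** *For any $V$,*

$$\sum_i\frac{p_i}{\sigma_i}=2\tau,\qquad \sum_ip_i(1-p_i)=2\tau^2,\qquad \kappa(V)=\sum_ip_i\le\sqrt{\mathrm{KL}}. \tag{3}$$

*The inequality is an equality for $V=\sqrt k\,I_{2k}$. At most $4\sum_ip_i^2$ singular values exceed $2\tau$.*

## 4. Compression under second-order approximation

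Let $r(V)$ be the least $k$ for which some random matrix $X$ of rank at most $k$ satisfies

$$\mathbb EX=V,\qquad \operatorname{Var}\langle T,X\rangle\le\|T\|_{\mathrm F}^2\quad\text{for all matrices }T. \tag{4}$$

Condition (4) says that $AXB$ does at least as well as the posterior on every convex quadratic loss.

**Theorem 4.1.** *For any matrix $V$,*

$$\kappa(V)-\tfrac14\le r(V)\le\lceil4\kappa(V)\rceil .$$

*For any $\epsilon>0$, there is a constant $C_\epsilon$, independent of $V$ and its dimensions, such that*

$$r(V)\le(1+\epsilon)\kappa(V)+C_\epsilon .$$

Thus $\kappa(V)$ is asymptotically the optimal rank of every layer, and the worst case at a given divergence is $(1+o(1))\sqrt{\mathrm{KL}}$. Optimizing the scales gives the following statement about deterministic approximation.

**Theorem 4.2.** *For $k\ge1$, let $\Gamma_k$ be the smallest constant such that, for any matrix $W$ of any size and any positive semidefinite $\mathcal H$,*

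$$\inf_{\operatorname{rank}\widehat W\le k}\ \tfrac12\mathcal H[\widehat W-W]\le\Gamma_k\,\mathrm{NS}^2 .$$

*Then*

$$\frac1{4k(k+2)}\le\Gamma_k\le\frac4{k^2},\qquad\text{and}\qquad\Gamma_k=\frac{1+o(1)}{4k^2}\quad(k\to\infty).$$

The left-hand side involves the full Hessian, while the bound and the sampling distribution used to prove it depend only on the diagonal. No architecture is assumed, so weight sharing is allowed. If several layers are sampled independently, the gradient and the cross-layer Hessian blocks contribute zero in expectation. The bounds for the layers then add.

## 5. Compression without second-order approximation

A nonlinear network can respond to more than two moments of the noise. We therefore need a low-rank matrix whose error has almost exactly the law of Gaussian noise.

The usual sketch $Z^\top Z/k$, with Gaussian $Z\in\mathbb R^{k\times n}$, has an obstacle. Its error along the input and the size of its error in the other directions are determined by the same chi-squared variable. We remove this dependence by inserting a random scaled rotation between $Z^\top$ and $Z$.

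**Lemma 5.1.** *For any $\eta\in(0,1/10]$ there are $c,C>0$ with the following property. For any even $k\ge2$, there are a number $\rho\ge\sqrt{2k/5}$, a random variable $t\in[1-\eta,1]$ and, in every dimension $n$, a random $n\times n$ matrix $\Xi$ of rank at most $k$ such that*

$$d_{\mathrm{TV}}\Big(\Xi h,\ h+\frac t\rho\|h\|g\Big)\le Ce^{-ck}\quad\text{for all }h\in\mathbb R^n,$$

*where $g\sim\mathcal N(0,I_n)$ is independent of $t$.*

Call a network *single-use* if a forward pass multiplies each $W^{(l)}$ by one vector. That vector may be any measurable function of the input and the earlier products. The output may be any measurable function of the input and all products. This covers fully connected networks with arbitrary activations, biases, skip connections and layer normalization.

**Theorem 5.2.** *For any $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds. For any single-use network with $d$ weight matrices, any scales and any $\delta\in(0,1)$, there are independent random matrices $\widehat W^{(l)}$ with*

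$$\operatorname{rank}\widehat W^{(l)}\le5\kappa(V^{(l)})+C_\eta\ln\frac{2d}\delta\le5\sqrt{\mathrm{KL}_l}+C_\eta\ln\frac{2d}\delta, \tag{5}$$

*and a random $t\in[1-\eta,1]^d$, such that at every input the output laws under $\widehat W$ and under the mixture $\mathbb E_t\mathbb Q_t$ are within $\delta$ in total variation.*

*In particular, for any data distribution and any loss with values in $[0,1]$, some deterministic network satisfying (5) has loss at most*

$$\sup_{t\in[1-\eta,1]^d}\mathcal L(\mathbb Q_t)+\delta .$$

Given the scales, sampling $\widehat W$ requires no data. The ranks do not depend on widths or Lipschitz constants.

To express the theorem through normalized sharpness, fix budgets $\epsilon_l>0$. By (1), there are scales with $\mathrm{Curv}_l\le\epsilon_l$ and $\sqrt{\mathrm{KL}_l}\le \mathrm{NS}_l/(2\sqrt{\epsilon_l})+1$. We obtain a network with

$$\operatorname{rank}\widehat W^{(l)}\le\frac{5\,\mathrm{NS}_l}{2\sqrt{\epsilon_l}}+C'_\eta\ln\frac{2d}\delta,\qquad \mathcal L(\widehat W)\le\mathcal L(W)+\sum_l\epsilon_l+\sup_t\mathcal E(\mathbb Q_t)+\delta .$$

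Here $\mathcal E(\mathbb Q_t)=\mathcal L(\mathbb Q_t)-\mathcal L(W)-\sum_lt_l^2\,\mathrm{Curv}_l$ is the remainder of the Gaussian posterior, which also appears in the bounds of Tsuzuku et al. (2020). Compression introduces no further Taylor remainder.

The dependence on $\kappa$ in (5) is optimal for simulating any given layer.

**Proposition 5.3.** *Let $X$ be a random matrix of rank at most $k$. Suppose that, for each unit vector $h$, the law of $Xh$ is within $1/4$ in total variation of $Vh+tg$, where $g$ is standard Gaussian and $t\in[0,1]$ is random. Then $k\ge(\kappa(V)-32)/66$.*

## 6. Necessity of the assumptions

We first compare the two normalizations on the same problem.

**Proposition 6.1.** *For any $k\ge1$ and $\epsilon\in(0,1/4)$, there are a linear layer and a $[0,1]$-valued loss such that every matrix of rank at most $k$ has expected loss at least $1/2$, while at all noise levels $t\le1$:*

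1. *a node-wise posterior with $\mathrm{KL}=2k^2/\epsilon$ has loss at most $\epsilon$;*
2. *a parameter-wise posterior with $\mathrm{KL}=k/\epsilon$ has loss at most $2\epsilon$.*

*If $\mathrm{NS}$ is replaced by $\mathrm{NS}_1$ in Theorem 4.2, the best constant is at least $1/(8k)$.*

The first item shows that order $\sqrt{\mathrm{KL}}$ can be necessary merely to keep the loss small. The second shows that untied scales can force order $\mathrm{KL}$.

The square-root law also fails if we drop either the window of noise levels or the single-use assumption.

**Proposition 6.2.** *There is $c>0$ such that, for arbitrarily large total divergence $\mathrm{KL}$, there are two-layer classifiers with node-wise posteriors of each of the following kinds:*

1. *single-use, with error at most $0.01$ under $\mathbb Q$;*
2. *using each matrix twice, with error at most $0.01$ under every $\mathbb Q_t$, $t\in(0,1]^2$.*

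*In both cases, any choice of weights whose first layer has rank at most $c\,\mathrm{KL}$ has error at least $0.4$.*

## 7. Comparison with other compression bounds

Lemma 1 of Arora et al. (2018) discards small singular values. Applied to $V$ with the noise level as threshold, it gives rank at most $2\,\mathrm{KL}$. Plain truncation cannot improve this order. For example, take $V=sI_n$, unit scales, and a network that computes $\langle x,Wx\rangle$ on a uniformly random unit vector. The posterior outputs $s$ with unit variance, while truncation to rank $n/2$ outputs about $s/2$. For a fixed large $s$, truncation thus needs rank proportional to $\mathrm{KL}=s^2n/2$. In contrast, $\kappa(V)\le2s^2$.

Frobenius-optimal sampling can have the same limitation. For $V=I_n$, the scheme of Barnes et al. (2025) gives each diagonal entry variance $n/k-1$. It satisfies (4) only if $k\ge n/2=\mathrm{KL}$, whereas Theorem 4.1 gives rank at most $8$.

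## 8. Conclusion

We have shown that tying noise scales by rows and columns makes the square root of the PAC-Bayesian divergence a bound on rank. Normalized sharpness then has a direct meaning: to second order, a loss budget $\epsilon$ permits rank asymptotic to $\mathrm{NS}/(2\sqrt\epsilon)$, with the best possible constant. The same order holds for nonlinear networks whenever the posterior itself has small loss over a window of noise levels. It remains open whether the factor $5$ in Theorem 5.2 can be reduced to $1+o(1)$.

## A. Proofs

We repeatedly use the following fact. The symmetric part of a square matrix of rank $k$ has at most $k$ positive eigenvalues, because its quadratic form vanishes on the kernel of the matrix.

### A.1. Proposition 3.1

The case $V=0$ is immediate. Otherwise, the objective in (2) is strictly convex and continuously differentiable, with negative derivative at zero. Hence $\tau>0$, and stationarity gives $\sum p_i/\sigma_i=2\tau$.

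When $p_i>0$, we have $\tau/\sigma_i=1-p_i$. This gives the second identity, and then $\kappa=2\tau^2+\sum p_i^2=\sum p_i$.

Since $(1-s/\sigma)_+\le\sigma/(4s)$ for all $s>0$,

$$\kappa(V)\le\min_{s>0}\Big(2s^2+\frac{\|V\|_{\mathrm F}^2}{16s^2}\Big)=\frac{\|V\|_{\mathrm F}}{\sqrt2}=\sqrt{\mathrm{KL}}.$$

For $V=\sqrt kI_{2k}$, the minimizer is $\sqrt k/2$ and both sides equal $k$. Finally, $\sigma_i>2\tau$ implies $4p_i^2>1$. ∎

### A.2. Theorem 4.1

Assume $V\neq0$, and write its singular value decomposition as $V=\sum_i\sigma_ia_ib_i^\top$.

**Lower bound.** Let $X$ satisfy (4), and put $w_i=p_i/\sigma_i=p_i(1-p_i)/\tau$. Then $\sum w_i=2\tau$ and $w_i\le1/(4\tau)$, so $\sum w_i^2\le1/2$. Define

$$Y_{ij}=\tfrac12\sqrt{w_iw_j}\,(a_i^\top Xb_j+a_j^\top Xb_i).$$

This symmetric matrix has at most $\operatorname{rank}X$ positive eigenvalues. Since $2\lambda-\lambda^2\le\mathbf 1\{\lambda>0\}$,

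$$\operatorname{rank}X\ge2\operatorname{tr}Y-\|Y\|_{\mathrm F}^2 .$$

By (4), $\mathbb EY=\operatorname{diag}(p)$, $\operatorname{Var}Y_{ii}\le w_i^2$, and $\operatorname{Var}Y_{ij}\le w_iw_j/2$ for $i\ne j$. Therefore

$$\mathbb E\|Y\|_{\mathrm F}^2\le\sum p_i^2+\tfrac12\Big(\sum w_i\Big)^2+\tfrac12\sum w_i^2\le\kappa+\tfrac14 .$$

As $\mathbb E\operatorname{tr}Y=\kappa$, we obtain $\mathbb E\operatorname{rank}X\ge\kappa-\frac14$.

**Reduction to unit vectors.** Suppose random unit vectors $u_i\in\mathbb R^k$ satisfy

$$\sigma_i\sigma_j\,\mathbb E\langle u_i,u_j\rangle^2\le\tfrac12\qquad(i\ne j). \tag{6}$$

Take independent uniform signs $s_i$, independent of the vectors, and set

$$X=\sum_{i,j}s_is_j\sqrt{\sigma_i\sigma_j}\,\langle u_i,u_j\rangle\,a_ib_j^\top .$$

Then $\operatorname{rank}X\le k$ and $\mathbb EX=V$. The products $s_is_j$ with $i<j$ are orthonormal. Writing $T_{ij}=a_i^\top Tb_j$, we get

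$$\operatorname{Var}\langle T,X\rangle=\sum_{i<j}\sigma_i\sigma_j\,\mathbb E\langle u_i,u_j\rangle^2\,(T_{ij}+T_{ji})^2\le\|T\|_{\mathrm F}^2 .$$

Hence $r(V)\le k$.

**The bound $\lceil4\kappa\rceil$.** Give each index with $\sigma_i>2\tau$ a coordinate vector of its own. Give each remaining index an independent uniform choice among $\lceil8\tau^2\rceil$ further coordinate vectors. Then (6) holds. By Proposition 3.1, the dimension is at most $\lceil4\sum p_i^2+8\tau^2\rceil=\lceil4\kappa\rceil$.

**The sharp bound.** We use the next lemma, proved in Sec. A.3.

**Lemma A.1.** *For any $\epsilon\in(0,1/10]$ there is $k_0$ such that the following holds for $k\ge k_0$. Let $q_i\in\{0\}\cup[\epsilon,1-\epsilon]$ be finitely many numbers with $\sum q_i\le(1-\epsilon)k$. Then there are random unit vectors $u_i\in\mathbb R^k$ with*

$$\mathbb E\langle u_i,u_j\rangle^2\le(1+\epsilon)\frac{(1-q_i)(1-q_j)}{k-\sum_lq_l^2}\qquad(i\ne j).$$

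Fix $\epsilon\le1/10$. If $5\epsilon\kappa<k_0$, the previous bound shows that $r(V)$ is at most a constant depending on $\epsilon$.

Otherwise, give each index in $I=\{i:p_i>1-\epsilon\}$ its own coordinate. For $i\notin I$, put $q_i=p_i\mathbf 1\{p_i\ge\epsilon\}$. Let

$$P=\sum_{i\notin I}p_i,\qquad k=\lceil P+5\epsilon\kappa\rceil .$$

Since $P\le\kappa$, we have $\sum q_i\le P\le(1-\epsilon)k$, so the lemma applies. Using (3), $\sum_{i\in I}p_i(1-p_i)\le\epsilon\kappa$, and $\kappa\ge2\tau^2$,

$$k-\sum q_i^2\ge\sum_{i\notin I}p_i(1-p_i)+5\epsilon\kappa\ge2\tau^2+4\epsilon\kappa\ge2\tau^2(1+4\epsilon).$$

Also $\sigma_i(1-p_i)\le\tau$, so $\sigma_i(1-q_i)\le\tau/(1-\epsilon)$. The left side of (6) is therefore at most

$$\frac{1+\epsilon}{2(1-\epsilon)^2(1+4\epsilon)}\le\frac12 .$$

The total dimension is

$$|I|+k\le(1+2\epsilon)(\kappa-P)+P+5\epsilon\kappa+1\le(1+7\epsilon)\kappa+1.$$

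Rescaling $\epsilon$ completes the proof. ∎

### A.3. Lemma A.1

We use the following form of the Marchenko–Pastur theorem (Marchenko & Pastur, 1967; Silverstein & Bai, 1995). Let $z_l\in\mathbb R^k$ be independent standard Gaussian vectors. Let $c_l\ge0$ be deterministic and uniformly bounded, with $k^{-1}\sum_l\delta_{c_l}$ converging weakly to a finite nonzero measure $\nu$. Then the spectral distribution of $k^{-1}\sum_lc_lz_lz_l^\top$ converges weakly in probability to a law $\mu$. Its transform $m(s)=\int(x+s)^{-1}d\mu(x)$ satisfies

$$s\,m(s)+\int\frac{c\,m(s)}{1+c\,m(s)}\,d\nu(c)=1\qquad(s>0). \tag{7}$$

**Construction.** Set

$$c_i=\frac{q_i}{1-q_i},\qquad\lambda=k-\sum_i q_i,\qquad K=\lambda I+\sum_ic_iz_iz_i^\top,\qquad u_i=\frac{K^{-1/2}z_i}{\|K^{-1/2}z_i\|}.$$

Suppose the claimed inequality fails along a sequence $k\to\infty$, and label a failing pair $(1,2)$. At most $k/\epsilon$ of the $c_l$ are nonzero, and the others do not affect $K$. We may therefore assume that there are exactly $\lceil k/\epsilon\rceil$ indices $l\ge3$.

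Pass to a subsequence on which $\lambda/k\to s\in[\epsilon,1]$ and $k^{-1}\sum_{l\ge3}\delta_{c_l}\to\nu$. Then

$$\int\frac c{1+c}\,d\nu=1-s,\qquad \frac1k\sum_l q_l^2\to\alpha:=\int\frac{c^2}{(1+c)^2}\,d\nu\le1-\epsilon .$$

The left side of (7) is strictly increasing in the value $m(s)$, so $m(s)=1$. Differentiating (7) gives

$$-m'(s)=\Big(s+\int\frac c{(1+c)^2}\,d\nu\Big)^{-1}=\frac1{1-\alpha}.$$

Let $R=(\lambda I+\sum_{l\ge3}c_lz_lz_l^\top)^{-1}$. Since $\|R\|\le1/(\epsilon k)$, the following limits hold in probability and in mean:

$$\operatorname{tr}R\to1,\qquad k\operatorname{tr}R^2\to\frac1{1-\alpha}. \tag{8}$$

**Reduction to a $2\times2$ matrix.** Define $g_{ab}=z_a^\top Rz_b$ for $a,b\in\{1,2\}$. Conditionally on $R$,

$$\mathbb Eg_{aa}=\operatorname{tr}R,\quad\operatorname{Var}g_{aa}=2\operatorname{tr}R^2,\quad\mathbb Eg_{12}^2=\operatorname{tr}R^2,\quad\mathbb Eg_{12}^4\le9(\operatorname{tr}R^2)^2 .$$

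Thus $g\to I_2$ in probability, and $kg_{12}^2$ is bounded in $L^2$. By the Woodbury identity, the Gram matrix of $K^{-1/2}z_1$ and $K^{-1/2}z_2$ is $(g^{-1}+\operatorname{diag}(c_1,c_2))^{-1}$. Consequently,

$$\langle u_1,u_2\rangle^2=\frac{g_{12}^2}{(g_{22}+c_1\det g)(g_{11}+c_2\det g)} .$$

As $1/(1+c_i)=1-q_i$, it follows that

$$k\langle u_1,u_2\rangle^2-(1-q_1)(1-q_2)\,kg_{12}^2\to0\quad\text{in probability.} \tag{9}$$

**Passing to expectations.** Since $g_{aa}\ge\|z_a\|^2/\|R^{-1}\|$,

$$k\langle u_1,u_2\rangle^2\le kg_{12}^2\cdot\frac{\|R^{-1}\|^2}{k^2}\cdot\frac k{\|z_1\|^2}\cdot\frac k{\|z_2\|^2}.$$

The last three factors have bounded moments of each fixed order as $k\to\infty$. For the first of them, use $\|R^{-1}\|\le k+\|Z\|^2/\epsilon$, where $Z$ is a $k\times\lceil k/\epsilon\rceil$ standard Gaussian matrix. The other two are normalized inverse chi-squared variables.

By Hölder's inequality, the product is bounded in $L^{3/2}$. Thus (9) also holds in mean. Together with (8) and $1-q_i\ge\epsilon$, this yields

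$$\frac{k-\sum_l q_l^2}{(1-q_1)(1-q_2)}\,\mathbb E\langle u_1,u_2\rangle^2\to1,$$

which contradicts the choice of the sequence. ∎

### A.4. Theorem 4.2

**Upper bounds.** Assume $W\ne0$ and write $\mathcal H[\Delta]=\sum_a\langle T_a,\Delta\rangle^2$. If $X$ satisfies (4), then

$$\mathbb E\,\tfrac12\mathcal H[AXB-W]\le\tfrac12\sum_a\|AT_aB\|_{\mathrm F}^2=\mathrm{Curv}.$$

Some realization does at least as well as this average.

Choose the scales as described after (1), with $\sqrt{\mathrm{KL}}=k/4$. Then $r(V)\le k$, which gives $\Gamma_k\le4/k^2$. For large $k$, we can instead take $\sqrt{\mathrm{KL}}=(k-C_\epsilon)/(1+\epsilon)$. This gives $\limsup_k4k^2\Gamma_k\le(1+\epsilon)^2$ for every $\epsilon>0$.

**Lower bound.** Let $n=2k$, $W=I_n$, and

$$\mathcal H[\Delta]=\mathbb E_{x\sim\mathcal N(0,I)}(x^\top\Delta x)^2=2\|\Delta_{\mathrm{sym}}\|_{\mathrm F}^2+(\operatorname{tr}\Delta)^2 .$$

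The entries $H_{ij}$ equal $3$ for $i=j$ and $1$ otherwise. Unit scales give $\mathrm{NS}^2\le n(n^2+2n)=8k^2(k+1)$.

Let $\Delta=\widehat W-I$ with $\operatorname{rank}\widehat W\le k$. At least $k$ of the eigenvalues $\zeta_i$ of $\Delta_{\mathrm{sym}}$ are at most $-1$. For $b\ge0$, we have $(\operatorname{tr}\Delta)^2\ge-2b\operatorname{tr}\Delta-b^2$, so

$$\mathcal H[\Delta]\ge\sum_i(2\zeta_i^2-2b\zeta_i)-b^2\ge k(2+2b)-\frac{kb^2}2-b^2 .$$

Taking $b=2k/(k+2)$ gives

$$\tfrac12\mathcal H[\Delta]\ge\frac{2k(k+1)}{k+2}\ge\frac{\mathrm{NS}^2}{4k(k+2)}.\qquad∎$$

### A.5. Lemma 5.1

**Construction.** Fix a real $k\times k$ matrix $J$ with $J^\top=-J$ and $J^2=-I$. Put $\beta=\sqrt{20}/9$ and $b=\beta k$. Draw a scalar $r$ with density proportional to

$$e^r(r^2+b^2)^{-k/2}\,\mathbf 1\{r\le k/2\}.$$

Independently draw a standard Gaussian matrix $Z\in\mathbb R^{k\times n}$, and set

$$O=\frac{rI+bJ}{r^2+b^2},\qquad\Xi=Z^\top OZ .$$

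**The law of $\Xi h$.** By homogeneity, assume $\|h\|=1$. Let $z=Zh$ and

$$v=\|Oz\|^2=\frac{\|z\|^2}{r^2+b^2}.$$

The component of $\Xi h$ along $h$ is $z^\top Oz=rv$. The matrix $Z(I-hh^\top)$ is independent of $(r,z)$. Given $(r,z)$, the component orthogonal to $h$ therefore has law $\mathcal N(0,v(I-hh^\top))$.

Given $r$, the variable $v$ has a gamma law with shape $k/2$ and rate $(r^2+b^2)/2$. Its normalizing constant cancels the factor $(r^2+b^2)^{-k/2}$ in the density of $r$. The joint density of $(r,v)$ is thus proportional to

$$v^{k/2-1}e^{-b^2v/2}\;e^{\,r-r^2v/2}\;\mathbf 1\{r\le k/2\}.$$

This density depends on neither $h$ nor $n$. It shows that, given $v$, the variable $rv$ has law $\mathcal N(1,v)$ conditioned to be at most $kv/2$. Hence, given $v$,

$$d_{\mathrm{TV}}\big(\Xi h,\ \mathcal N(h,vI)\big)=\Pr\Big(\mathcal N(0,1)>\frac{kv/2-1}{\sqrt v}\Big). \tag{10}$$

**Concentration of $v$.** The variable $u=r/k$ has density proportional to $e^{k\psi(u)}$ on $(-\infty,1/2]$, where

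$$\psi(u)=u-\tfrac12\ln(u^2+\beta^2),\qquad\psi'(u)=\frac{(u-4/9)(u-5/9)}{u^2+\beta^2}.$$

On this half-line, $\psi$ strictly increases up to $4/9$ and strictly decreases afterwards, and $e^\psi$ is integrable.

Fix a neighborhood of $4/9$, and let $M$ be the supremum of $\psi$ outside it. The integral of $e^{k\psi}$ outside is at most $e^{(k-1)M}\int e^\psi$. On a fixed interval around $4/9$, we have $\psi\ge M+a$ for some $a>0$. The probability that $u$ leaves the neighborhood is therefore $O(e^{-ak})$.

The variable $\|z\|^2/k$ also concentrates exponentially, at $1$. Since $kv=(\|z\|^2/k)/(u^2+\beta^2)$ and $(4/9)^2+\beta^2=4/9$,

$$\tfrac94(1-\eta)\le kv\le\tfrac94(1-\eta)^{-1} \tag{11}$$

except with probability $Ce^{-ck}$. For $\eta\le1/10$, this interval lies in $[2.025,\,2.5]$. On that interval, (10) is exponentially small in $k$.

Let $\rho^2=4k(1-\eta)/9\ge2k/5$, and let $t$ be $\rho\sqrt v$ clipped to $[1-\eta,1]$. Under (11), no clipping occurs. Averaging (10) over $v$ proves the lemma. ∎

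### A.6. Theorem 5.2

We may assume $\eta\le1/10$, and that $C\ge2$ in Lemma 5.1. In a given layer, let $k$ be the smallest even integer that is at least

$$\max\{10\tau^2,\ c^{-1}\ln(Cd/\delta)\}.$$

Then $\rho\ge2\tau$. Split $V=V_0+R$, where $V_0$ contains the singular values above $2\tau$. Since $\|R\|\le\rho$, the block matrix

$$M=\big[\,R\ \ \ (\rho^2I-RR^\top)^{1/2}\,\big]$$

is well defined, and $MM^\top=\rho^2I$. Take $\Xi$ on the domain of $M$, and define

$$Xh=V_0h+M\,\Xi\binom h0,\qquad\widehat W=AXB .$$

By Proposition 3.1,

$$\operatorname{rank}\widehat W\le4\sum_i p_i^2+k\le5\kappa+C_\eta\ln(2d/\delta).$$

The map $M/\rho$ sends a standard Gaussian vector to a standard Gaussian vector. By Lemma 5.1, the law of $Xh$ is within $\delta/d$ of the law of $Vh+t\|h\|g$, which is the law of $(V+tG)h$. Applying this to $Bh$ gives

$$d_{\mathrm{TV}}\big(\widehat Wh,\ A(V+tG)Bh\big)\le\delta/d\quad\text{for every }h. \tag{12}$$

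Choose the matrices $\widehat W^{(l)}$ independently, and likewise the levels $t_l$. Fix an input. In both random networks, the $l$-th matrix is independent of the earlier products, because the network is single-use.

Whenever the earlier products agree, both networks multiply the same vector. By (12), we can couple the next products to agree except with probability $\delta/d$. The outputs therefore agree except with probability $\delta$.

Integrating over the data gives $\mathbb E\mathcal L(\widehat W)\le\mathbb E_t\mathcal L(\mathbb Q_t)+\delta$. Some realization has loss at most this expectation. ∎

### A.7. Proposition 5.3

Set $\sigma_0=\infty$ and $\sigma_i=0$ beyond the rank of $V$. Let $r\ge0$ be the largest integer with $\sigma_r^2\ge16r$. Evaluating (2) at $\sigma_{r+1}$ gives

$$\kappa\le r+2\sigma_{r+1}^2<33r+32.$$

It suffices to show $k\ge r/2$. Suppose $k<r/2$. Restrict $V$ and $X$ to the span of the first $r$ right singular vectors, and project onto the first $r$ left singular vectors. Call the resulting matrices $V'$ and $X'$.

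The kernel of $X'$ has dimension greater than $r/2$, and $\|(V'-X')h\|\ge\sigma_r\|h\|$ on it. Thus more than $r/2$ singular values of $V'-X'$ are at least $\sigma_r$.

Let $h$ be an independent uniform unit vector in $\mathbb R^r$. By symmetry, with probability at least $1/2$, at least half of its squared norm lies in the corresponding right singular subspace. In that event,

$$\|(V'-X')h\|^2\ge\sigma_r^2/2\ge8r.$$

The projection of $tg$ has squared norm at least $8r$ with probability at most $1/8$, by Markov's inequality. Since $1/2-1/8>1/4$, this contradicts the assumption. ∎

### A.8. Proposition 6.1

Let $n=2k$ and $W=I_n$. Take $x$ uniform on the unit sphere, with loss $\min\{1,\|Wx-x\|^2\}$. For a matrix of rank at most $k$, the loss is at least the squared distance from $x$ to its range. Its expectation is at least $1/2$.

Noise with variance $\epsilon/n$ in every entry gives loss at most $\epsilon$ and $\mathrm{KL}=n^2/(2\epsilon)$. Raising the diagonal variances to $\epsilon$, in both posterior and prior, gives loss at most $2\epsilon$ and $\mathrm{KL}=n/(2\epsilon)$. Both loss bounds remain valid for $t\le1$.

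For the last claim, take $W=I_{2k}$ and $\mathcal H[\Delta]=\|\Delta\|_{\mathrm F}^2$. Then $\mathrm{NS}_1=2k$, and the least cost at rank $k$ is $k/2=\mathrm{NS}_1^2/(8k)$. ∎

### A.9. Proposition 6.2

Fix $\gamma\in(0,1/2]$. Let the label $y$ be a uniform sign, and let $x\sim\mathcal N(0,(1+\gamma y)^2I_n/n)$.

The first layer is $n\times n$, with mean zero and unit scales. It is followed by the entrywise absolute value. The second layer is one row, whose entries have mean $\sqrt{\pi/2}/n$ and standard deviation $\gamma/(10\sqrt n)$. The total divergence is $25\pi/\gamma^2$.

Under $\mathbb Q_t$, the output is

$$f(x)=t_1\Big(\sqrt{\tfrac\pi2}\,\frac{\|Gx\|_1}n+\frac{t_2\gamma}{10\sqrt n}\langle g,|Gx|\rangle\Big).$$

As $n\to\infty$, the first term in parentheses tends to $1+\gamma y$ in probability. The second is conditionally centered Gaussian, with limiting standard deviation at most $0.15\gamma$. For a fixed unit vector $e$ in place of $x$, the corresponding values are $1$ and $0.1\gamma$.

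For large $n$, the classifier $\operatorname{sign}(f(x)-1)$ therefore satisfies item 1. The classifier $\operatorname{sign}(f(x)-f(e))$ satisfies item 2.

If the first layer has rank at most $k$, either classifier depends on only $k$ orthonormal coordinates of $x$. The divergence between their two class-conditional laws is $O(k\gamma^2)$. By Pinsker's inequality, the error is at least $1/2-O(\gamma\sqrt k)$. This is at least $0.4$ when $k\le c\,\mathrm{KL}$ for a sufficiently small absolute constant $c$. ∎
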